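# TARGET LABEL-FREE CALIBRATION FROM ONE IDENTITY: A SHORT BINARY PROOF AND A MULTICLASS COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under label shift, a classifier's calibration curve changes, and the target labels needed to measure it are usually missing. The main theorem of *Target Label-Free Confidence Calibration Under Label Shift* (TLFCC, Theorem 2) expresses this curve through unlabeled target data for any number of classes $K$. **That theorem cannot be proved at full strength, because it is false for every $K\ge3$.** This note replaces its proof with a one-line identity that gives the exact error of the formula for every $K$. For $K=2$ the error vanishes, which proves the theorem under its original hypothesis. For $K\ge3$ the identity yields a necessary and sufficient condition for the per-class formula to hold under all shifts, and counterexamples at every accuracy in $(0,1)$. In one counterexample no label-free formula can succeed. We also give a short proof of the binary finite-sample guarantee, with explicit constants.

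## 1 INTRODUCTION

A confidence score is useful when it matches the probability that the prediction is correct. This probability depends on the class proportions, so it must be re-estimated when they change.

Earlier corrections follow two routes. One reweights the source data with estimated target class proportions (Podkopaev & Ramdas, 2021; Popordanoska et al., 2024). The other, TLFCC (Anonymous, n.d.), reads the correction directly from the target distribution of confidence scores. Its proof takes seven displayed equations (Eqs. 12–18 there). It establishes an auxiliary theorem through two Bayes inversions, and then solves a mixture equation.

This note asks how much of that argument is needed, and what it actually proves. Our contributions are as follows:

- One identity gives both formulas of the theorem with exact remainders. The remainders are zero for two classes (Theorems 1 and 2).
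- The same cancellation, applied to the sample, proves the binary finite-sample guarantee without a Lipschitz argument (Theorem 3).
- For every $K\ge3$, both formulas and the finite-sample guarantee are false (Theorem 4). We characterize when a valid replacement exists (Theorem 5).

The only external result used is Hoeffding's inequality, in Theorem 3.

## 2 BACKGROUND AND RELATED WORK

Let $Y\in\{1,\dots,K\}$ be the label of an input $X$. A fixed classifier predicts $\hat Y$ with confidence $\hat S$, and $H=\mathbf 1\{Y=\hat Y\}$. The source and target laws are $P$ and $Q$, with priors $p_j=P(Y=j)$ and $q_j=Q(Y=j)$.

TLFCC's statement conditions on $\{Y=k,\hat Y=k\}$ and $\{Y\ne k,\hat Y=k\}$ under both laws. We therefore take these events to have positive probability. In particular, all priors are positive.

### 2.1 Confidence Calibration Under Label Shift

The target calibration curve is $s\mapsto Q(H=1\mid\hat S=s)$.

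**Definition 1. (Label Shift)** *The laws $P$ and $Q$ differ by label shift if $p\ne q$ and they assign the same conditional law to $X$ given $Y$.*

On $\{Y=j\}$, the measure $Q$ is thus the constant $q_j/p_j$ times $P$. The constant cancels when we condition on a *cell* $\{Y=j,\hat Y=k\}$. Hence $\hat S$ has the same law within each cell in both domains.

Fix a confidence value $s$, and write $P(s\mid\cdot)$ and $Q(s\mid\cdot)$ for densities with respect to a common dominating measure. Put

$$w_{jk}=Q(Y=j,\hat Y=k),\qquad u_{jk}=P(s\mid Y=j,\hat Y=k)=Q(s\mid Y=j,\hat Y=k).$$

Null cells are omitted. All other densities are taken to be the corresponding mixtures of the $u_{jk}$, and we assume $Q(s)>0$. The binned case is included: replace $\hat S$ by its bin index and use counting measure. Finally, put

$$a_k=u_{kk},\qquad e_k=P(s\mid Y\ne k,\hat Y=k),\qquad e'_k=Q(s\mid Y\ne k,\hat Y=k).$$

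TLFCC computes the label-free quantities

$$R_k=\frac{Q(s\mid\hat Y=k)-e_k}{a_k-e_k},\qquad T=\frac1{Q(s)}\sum_{k=1}^K a_k\,Q(\hat Y=k)\,R_k .$$

**Claim. (TLFCC, Theorem 2)** *Under label shift, if $a_k\ne e'_k$ for each $k$, then*

$$Q(H=1\mid\hat Y=k)=R_k, \tag{1}$$

$$Q(H=1\mid\hat S=s)=T. \tag{2}$$

### 2.2 Quantification

The ratio $R_k$ is the classical adjusted count (Gart & Buck, 1966; Forman, 2008), applied within one predicted class. The closest earlier proof is the Fisher consistency argument for this estimator and its generalizations (Tasche, 2017; Vaz et al., 2019). After conditioning on $\hat Y=k$, that argument gives Eq. 1 for $K=2$. The idea of normalizing a mixture by an affine map belongs to this literature. Volpi et al. (2025) use linear equations for the cell masses $w_{jk}$, and Moreo (2025) connects quantification with calibration.

It is also known that merging several classes into one need not preserve label shift. Tasche (2024) attributes this observation to Friedman (2014) and Donyavi et al. (2023). The same effect arises in conformal selection (*Robust Conformal Selection under Fine-Label Shift*, Section 3.3). We know of no earlier work that applies it to the Claim.

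## 3 METHOD

This section answers three questions: 1) What do $R_k$ and $T$ compute? 2) When are they correct? 3) How accurately can the curve be estimated?

### 3.1 Calibration

**Theorem 1. (Exact Error)** *Assume label shift, with any $K\ge2$. If $a_k\ne e_k$, define*

$$\Delta_k=\sum_{j\ne k}w_{jk}\,\frac{u_{jk}-e_k}{a_k-e_k}.$$

*Then*

$$R_k=Q(H=1\mid\hat Y=k)+\frac{\Delta_k}{Q(\hat Y=k)}. \tag{3}$$

*If $a_k\ne e_k$ for all $k$, then also*

$$T=Q(H=1\mid\hat S=s)+\frac{\sum_k a_k\Delta_k}{Q(s)}. \tag{4}$$

The proof is in Appendix A.

**Remark on Theorem 1:** The map $u\mapsto(u-e_k)/(a_k-e_k)$ commutes with averaging. It sends the density of the correct cell to $1$. If it also sends the density of each incorrect cell to $0$, then its average counts exactly the correct predictions.

### 3.2 Target Label-Free Confidence Calibration

Call class $k$ *homogeneous at $s$* if $u_{jk}$ has the same value for all $j\ne k$.

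**Theorem 2. (Range of Validity)**

*(a) If class $k$ is homogeneous at $s$ and $a_k\ne e'_k$, then Eq. 1 holds. If this is so for every $k$, then Eq. 2 holds. In particular, the Claim is true as stated for $K=2$.*

*(b) Fix $P$, $k$ and $s$ with $a_k\ne e_k$. If class $k$ is not homogeneous at $s$, then for Lebesgue-almost every target prior $q$, we have $a_k\ne e'_k$ and Eq. 1 fails.*

The proof is in Appendix B.

**Remark on Theorem 2:** The original proof replaces $e'_k$ by $e_k$ in its Eq. 18, citing its Eq. 14. That equation establishes invariance within a single cell. The event $\{Y\ne k,\hat Y=k\}$ is a union of $K-1$ cells, and for $K\ge3$ label shift can change their relative weights.

### 3.3 Theoretical Guarantee

Take independent i.i.d. samples from the two domains, and fix $B$ confidence bins. Let $n_j$ count the source points with label $j$, and let $N_t$ count the unlabeled target points.

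For a bin $b$, replacing probabilities by frequencies gives $\hat a_k$, $\hat e_k$ and $\hat T_b$. This is the estimator in TLFCC's Eqs. 5–6. Put $\gamma_b=\min_k|\hat a_k-\hat e_k|$, and let $\tau_b$ be the fraction of target points in $b$.

**Theorem 3.** *Let $K=2$, $\delta\in(0,1)$ and $n=\min\{n_1,n_2,N_t\}$. With probability at least $1-\delta$, every bin for which $\hat T_b$ is defined satisfies*

$$\bigl|\hat T_b-Q(H=1\mid\hat S\in b)\bigr|\le\frac{7}{\gamma_b\tau_b}\sqrt{\frac{\ln(24B/\delta)}{2n}} .$$

The proof is in Appendix C.

**Remark on Theorem 3:** TLFCC's argument for its own Theorem 3 works on bins with $\gamma_b\ge\gamma$ and $\tau_b\ge\tau$. It states a sample size of order $B\varepsilon^{-2}\ln(2B/\delta)$, with a hidden constant depending on $\gamma$ and $\tau$. On the same bins, our error is at most $\varepsilon$ once

$$n\ge\frac{25}{\gamma^2\tau^2\varepsilon^2}\ln\frac{24B}{\delta}.$$

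Our $n$ is at least the smallest of the sample counts used there, so this implies that guarantee for $K=2$. Both bounds also depend on the binning through $\gamma$ and $\tau$. TLFCC interpolates the remaining bins at the cost of an extra smoothness term, and we leave that step unchanged.

## 4 CONSTRUCTING COUNTEREXAMPLES

Theorem 2(b) leaves open whether the errors always cancel in Eq. 2, and whether another formula could work under the same hypothesis. One family of examples rules out both.

**Preset Distributions:** Fix $K\ge3$ and an accuracy $\alpha\in(0,1)$. Put $\beta=(1-\alpha)/(K-1)$ and $L=K^2+1$. An input is a pair $(k,s)\in\{1,\dots,K\}\times\{0.6,0.9\}$. The classifier gives score $s$ to class $k$ and splits the rest equally, so $X=(\hat Y,\hat S)$. In both domains:

- Given $Y=j$, the prediction is $j$ with probability $\alpha$, and is each other class with probability $\beta$.
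- Given $Y=j$ and $\hat Y=k$, the confidence is $0.9$ with probability $jk/L$.

Choose any positive source prior whose mean $\mu=\sum_j jp_j$ is not an integer. Let

$$q=p+t\,(1,-2,1,0,\dots,0),\qquad 0<t<p_2/2 .$$

This shift preserves the mean of $Y$ and raises its second moment by $2t$.

**Theorem 4.** *In this model, $a_k\ne e'_k$ and $a_k\ne e_k$ for every $k$ at both confidence values, and $\Delta_k=\beta(p_k-q_k)$. Moreover:*

*(a) Eq. 1 fails for $k=1,2,3$, and Eq. 2 fails at both confidence values.*

*(b) With one bin per confidence value, $\hat T_b$ is inconsistent. Hence TLFCC's Theorem 3 also fails.*

*(c) If $\alpha=1/K$, the target law of $X$ does not depend on $t$, but the target calibration curve does. No function of $P$ and the target law of $X$ can therefore recover the curve for all $t$.*

The proof is in Appendix D.

For $\alpha\ne1/K$, the confusion matrix has eigenvalues $1$ and $\alpha-\beta\ne0$. So neither high accuracy nor an invertible confusion matrix rescues the Claim.

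What remains true for all $K$ is the standard criterion for identifying a linear functional. Garg et al. (2020, Lemma 1) give the analogous criterion for the whole prior. Let $Z$ record $\hat Y$ and the bin of $\hat S$.

**Theorem 5.** *Fix $P$ and a bin $b$ of positive probability. The target law of $Z$ determines $Q(H=1\mid\hat S\in b)$ across all positive target priors if and only if some function $g$ satisfies*

$$E_P[g(Z)\mid Y=j]=P(H=1,\hat S\in b\mid Y=j)\quad\text{for all }j. \tag{5}$$

*In that case, $Q(H=1\mid\hat S\in b)=E_Q[g(Z)]/Q(\hat S\in b)$.*

The proof is in Appendix E.

## 5 RESULTS

Table 1 gives an instance of Theorem 4 that can be checked directly from the definitions.

**Table 1:** Exact values for $K=3$, $\alpha=0.8$, $p=(0.3,0.6,0.1)$, $q=(0.5,0.2,0.3)$ and $s=0.9$.

| $k$ | $a_k$ | $e_k$ | $e'_k$ | $Q(\hat Y=k)$ | $Q(s\mid\hat Y=k)$ | $R_k$ | True $Q(H=1\mid\hat Y=k)$ |
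|---|---|---|---|---|---|---|---|
| 1 | 1/10 | 3/14 | 13/50 | 0.45 | 53/450 | 38/45 | 8/9 |
| 2 | 2/5 | 3/10 | 7/20 | 0.24 | 23/60 | 5/6 | 2/3 |
| 3 | 9/10 | 1/2 | 27/70 | 0.31 | 243/310 | 22/31 | 24/31 |

Every row satisfies the hypothesis $a_k\ne e'_k$ and violates Eq. 1. Eq. 2 returns $79/97$, whereas the true value is $80/97$.

## 6 DISCUSSION

**Why the Proof Is Shorter:** Working with the joint masses $w_{jk}$ removes the auxiliary theorem and both Bayes inversions. The two formulas become two normalizations of one identity. For Eq. 1 alone, the adjusted-count argument is comparably short; our single computation also gives Eq. 2 and both remainders. In Theorem 3, an exact cancellation in the sample replaces eight separate concentration statements and an unspecified Lipschitz constant.

**Limitations:** Homogeneity is necessary for Eq. 1 to hold under all shifts. We do not claim it is necessary for Eq. 2, where errors from different classes may cancel. Our finite-sample bound covers two classes and fixed bins. We have not measured the bias in Eq. 4 on TLFCC's datasets, and it may be small there.

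## 7 CONCLUSION

One identity determines what the TLFCC formulas compute. It proves the main theorem for two classes, and for any number of homogeneous classes. For three or more classes the unrestricted theorem is false, and its hypothesis does not ensure that unlabeled target data determine the calibration curve.

## REFERENCES

Anonymous. Target label-free confidence calibration under label shift. Manuscript under double-blind review, n.d.

Z. Donyavi, A. Serapião, and G. Batista. MC-SQ: A highly accurate ensemble for multi-class quantification. In *SIAM International Conference on Data Mining*, 2023.

G. Forman. Quantifying counts and costs via classification. *Data Mining and Knowledge Discovery*, 17:164–206, 2008.

J. H. Friedman. Class counts in future unlabeled samples. Presentation, 2014.

S. Garg, Y. Wu, S. Balakrishnan, and Z. C. Lipton. A unified view of label shift estimation. In *NeurIPS*, 2020.

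J. J. Gart and A. A. Buck. Comparison of a screening test and a reference test in epidemiologic studies, II. *American Journal of Epidemiology*, 83:593–602, 1966.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

A. Moreo. On the interconnections of calibration, quantification, and classifier accuracy prediction under dataset shift. arXiv:2505.11380, 2025.

N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *NeurIPS*, 2013.

A. Podkopaev and A. Ramdas. Distribution-free uncertainty quantification for classification under label shift. In *UAI*, 2021.

T. Popordanoska, G. Radevski, T. Tuytelaars, and M. B. Blaschko. LaSCal: Label-shift calibration without target labels. In *NeurIPS*, 2024.

*Robust conformal selection under fine-label shift.* Preprint, arXiv:2612.42479.

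D. Tasche. Fisher consistency for prior probability shift. *Journal of Machine Learning Research*, 18, 2017.

D. Tasche. Comments on Friedman's method for class distribution estimation. arXiv:2405.16666, 2024.

A. F. Vaz, R. Izbicki, and R. B. Stern. Quantification under prior probability shift: the ratio estimator and its extensions. *Journal of Machine Learning Research*, 20, 2019.

L. Volpi, A. Moreo, and F. Sebastiani. LEAP: Linear equations for classifier accuracy prediction under prior probability shift. *Machine Learning*, 114:293, 2025.

## APPENDIX

### A PROOF OF THEOREM 1

*Proof.* The event $\{\hat Y=k\}$ has target mass $\sum_jw_{jk}$ and joint density $\sum_jw_{jk}u_{jk}$ at $s$. Since $u_{kk}=a_k$,

$$\boxed{\;Q(\hat Y=k)\,R_k=\sum_j w_{jk}\,\frac{u_{jk}-e_k}{a_k-e_k}=w_{kk}+\Delta_k.\;}$$

Dividing by $Q(\hat Y=k)$ gives Eq. 3. Multiplying instead by $a_k/Q(s)$ and summing over $k$ gives Eq. 4, because $\sum_kw_{kk}a_k$ is the joint density of $\{H=1\}$ at $s$. □

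### B PROOF OF THEOREM 2

*Proof.* (a) Both $e_k$ and $e'_k$ are weighted averages of the $u_{jk}$ with $j\ne k$. Under homogeneity all these numbers coincide. Hence $a_k\ne e_k$ and $\Delta_k=0$, and Theorem 1 applies. For $K=2$ there is only one $j\ne k$, so homogeneity is automatic.

(b) Since $w_{jk}=q_jP(\hat Y=k\mid Y=j)$, the remainder $\Delta_k$ is a linear form in $q$. Without homogeneity, some $u_{jk}$ with $j\ne k$ differs from $e_k$, so this form is nonzero.

The equality $a_k=e'_k$ is equivalent to $\sum_{j\ne k}w_{jk}(u_{jk}-a_k)=0$. The left side is another linear form in $q$. It is nonzero at $q=p$, because $a_k\ne e_k$.

A nonzero linear form vanishes only on a null subset of the simplex. Outside these two null sets, $a_k\ne e'_k$, and Eq. 1 fails by Eq. 3. □

### C PROOF OF THEOREM 3

We replace a label-dependent quantity by an observable one with the same class means. This device is familiar from the unbiased losses of Natarajan et al. (2013).

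*Proof.* Condition on the source labels. If $n=0$, the estimator is undefined and there is nothing to prove. Otherwise we have three i.i.d. samples of size at least $n$, drawn from $P(\cdot\mid Y=1)$, $P(\cdot\mid Y=2)$ and $Q$. Write $E_1,E_2,E_Q$ for their expectations, and add hats for sample means.

For a bin $b$, let $I=\mathbf 1\{\hat S\in b\}$. The pair $(\hat Y,I)$ takes four values, which gives $12B$ frequencies over all samples and bins. By Hoeffding (1963), a frequency from $m$ i.i.d. trials differs from its mean by more than $\eta$ with probability at most $2e^{-2m\eta^2}$. So, with probability at least $1-\delta$, all $12B$ frequencies are accurate to within

$$\eta=\sqrt{\ln(24B/\delta)/(2n)}.$$

Work on this event, and fix a bin where $\hat T_b$ is defined. Let $r=Q(H=1\mid\hat S\in b)$ and

$$g=\sum_{k=1}^2\hat a_k\,\mathbf 1\{\hat Y=k\}\,\frac{I-\hat e_k}{\hat a_k-\hat e_k}.$$

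Then $\tau_b\hat T_b=\hat E_Qg$. The coefficients of $g$ are held fixed in all expectations below.

On the source points in cell $(j,j)$, both $g$ and $HI$ have mean $\hat a_j$. On the other cell with label $j$, both have mean $0$; this uses $K=2$. Thus $\hat E_j(g-HI)=0$. Since $E_Q(HI)=rE_QI$ and $E_Q=\sum_jq_jE_j$,

$$\tau_b(\hat T_b-r)=(\hat E_Q-E_Q)(g-rI)+\sum_jq_j\,(E_j-\hat E_j)(g-HI).$$

Within each sample, the integrand is a function of $(\hat Y,I)$. Its deviation is therefore at most $\eta$ times the sum of its four absolute values. That sum is at most $2/\gamma_b$ for $g$, at most $2$ for $rI$, and equal to $1$ for $HI$ given $Y=j$. As $\gamma_b\le1$,

$$\tau_b\,|\hat T_b-r|\le(4/\gamma_b+3)\,\eta\le7\eta/\gamma_b.\qquad\square$$

### D PROOF OF THEOREM 4

*Proof.* We have $u_{jk}-a_k=c(j-k)$, where $c=k/L$ at $s=0.9$ and $c=-k/L$ at $s=0.6$. Given $\{Y\ne k,\hat Y=k\}$, label $j\ne k$ has probability $p_j/(1-p_k)$ in the source and $q_j/(1-q_k)$ in the target. Both priors have mean $\mu$, so

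$$e_k-a_k=\frac{c(\mu-k)}{1-p_k},\qquad e'_k-a_k=\frac{c(\mu-k)}{1-q_k}.$$

Neither is zero, because $\mu$ is not an integer. The incorrect cells with prediction $k$ have total target mass $\beta(1-q_k)$. Therefore

$$\Delta_k=\beta(1-q_k)\,\frac{e'_k-e_k}{a_k-e_k}=\beta(1-q_k)\Bigl(1-\frac{1-p_k}{1-q_k}\Bigr)=\beta(p_k-q_k).$$

(a) This is nonzero for $k=1,2,3$. At $s=0.9$ we have $a_k=k^2/L$, so $\sum_ka_k\Delta_k=-2\beta t/L$. At $s=0.6$ we have $a_k=1-k^2/L$, so the sum is $2\beta t/L$. Now apply Eqs. 3 and 4.

(b) As both sample sizes grow, every cell count tends to infinity and every frequency converges almost surely. All limiting denominators are nonzero, so $\hat T_b\to T$. By (a), this limit is not the true value.

(c) If $\alpha=1/K$, then $\beta=1/K$ too, and

$$Q(\hat Y=k)=\frac1K,\qquad Q(\hat Y=k,\hat S=0.9)=\frac{k\mu}{KL}.$$

These numbers determine the law of $X$ and do not involve $t$. However,

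$$Q(H=1\mid\hat S=0.9)=\frac{\sum_kk^2q_k}{\mu\sum_kk}=\frac{\sum_kk^2p_k+2t}{\mu K(K+1)/2}$$

is strictly increasing in $t$. □

### E PROOF OF THEOREM 5

*Proof.* Averaging Eq. 5 with weights $q_j$ gives $E_Q[g(Z)]=Q(H=1,\hat S\in b)$. The law of $Z$ also determines $Q(\hat S\in b)$. This proves sufficiency and the formula.

For necessity, write Eq. 5 as $Mg=h$, where $M_{jz}=P(Z=z\mid Y=j)$. If there is no solution, some vector $v$ has $v^\top M=0$ and $v^\top h\ne0$. The rows of $M$ sum to one, so $\sum_jv_j=0$. Hence $q=p+tv$ is a positive prior for all small $t$. These priors all give the same law of $Z$, while $Q(H=1,\hat S\in b)=p^\top h+t\,v^\top h$ varies with $t$. □
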